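# FREE-KNOT SPLINE BOUNDS FOR THE $L_1$-RISK OF MINIMUM $L_1$-DISTANCE REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bound of Gajek and Kałuszka for the minimum $L_1$-distance estimator is improved, for every sample size and arbitrarily dependent errors. Its bias term is replaced by the error of approximation by splines with free, separated knots, and its covariance term is removed for all derivatives. In particular, the derivatives of such a spline, except the highest, are estimated at the rate $n^{-1/2}$. A localized criterion covers arbitrary knots and the highest derivative as well. For derivatives, its bound is matched by a minimax lower bound for every profile of knot spacings above the scale $(\log n)/n$.

*Key words and phrases:* Minimum distance estimation, dependent errors, estimation of derivatives, free-knot splines, oracle inequality.

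## 1. Introduction

Suppose that the position $r(t)$ of a moving body is measured with error, and that its velocity and acceleration are wanted as well. If the driving force is switched at unknown instants, the trajectory consists of simple arcs joined with limited smoothness. A good estimator should profit from the simplicity of the arcs. It should also tolerate a drifting instrument, whose errors are far from independent.

Let $T_1,\dots,T_n$ be independent and uniform on $(0,1)$, and let
$$Y_l=r(T_l)+\epsilon_l,\qquad l=1,\dots,n.$$
The errors are centered and independent of $(T_1,\dots,T_n)$. Their joint law is otherwise arbitrary. Put
$$\bar\epsilon=\frac1n\sum_l\epsilon_l,\qquad \sigma^2=\frac1n\sum_lE\epsilon_l^2,\qquad R(t)=\int_0^tr,\qquad R_n(t)=\frac1n\sum_lY_l\mathbf 1_{(0,t)}(T_l).$$
Fix $m\ge1$. All norms are taken on $[0,1]$, and $c,C,C_0$ are positive constants depending only on $m$.

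Following the work of Gajek (1989) on densities, Gajek and Kałuszka (1992) defined the minimum $L_1$-penalized distance (MPD) estimator $\hat R_n$ by minimizing
$$J_n(H)=\|R_n-H\|_1+\beta\|H^{(m+1)}\|_1 .$$
They assumed zero boundary conditions, $|r|\le L$ and $\|R^{(m+1)}\|_1\le S$. With $h$ proportional to $\beta^{1/(m+1)}$, their Theorem 2.1, in the form given by its proof, states that for $i=1,\dots,m$
$$E\|\hat R_n^{(i)}-R^{(i)}\|_1\le C\{Sh^{m+1-i}+(\sigma+L)h^{1/2-i}n^{-1/2}+\gamma h^{1-i}\},\tag{1.1}$$
where $\gamma^2=2n^{-2}\max(0,\sum_{j<l}E\epsilon_j\epsilon_l)$.

Later work has gone in several directions. Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed, for smoothness classes, that under a random design dependence acts essentially through $\bar\epsilon$ alone. See also Caron Parte *et al.* (2026). For least squares with a total variation penalty, Guntuboyina *et al.* (2020) and Ortelli and van de Geer (2021) obtained parametric rates, up to logarithms, at splines satisfying a spacing condition. Shen *et al.* (2022) found minimax rates for splines with a given number of free knots. These three papers concern the quadratic risk for $r$ itself under independent errors.

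In the $L_1$-loss, oracle inequalities with the remainder $(K/n)^{1/2}$ for $K$ pieces are known. We refer to Hao *et al.* (2022) for densities and to Baraud and Maillard (2025) for fixed designs with independent heavy-tailed errors. Birgé (1989) obtained, for monotone densities, a finer remainder which is a sum of square roots over the pieces. These inequalities do not cover derivatives. Upper functions for variable bandwidths in Gaussian white noise were given by Lepski (2016).

We show that the MPD estimator can be much better than the kernel estimator with which it is compared in the proof of (1.1). Theorem 2.1 replaces $Sh^{m+1-i}$ by the distance from splines whose knots are $h$ apart but otherwise unknown. It implies (1.1) for $h\le1$, up to constants, and needs no boundary conditions. At a spline it gives the rate $n^{-1/2}$ for $2\le i<m$, whatever the dependence. No bound which is uniform over a Besov ball can do so (Remark 2.1). Theorem 2.2 treats arbitrary knots and all $i\le m$ by a localized criterion. Theorem 2.3 shows that its remainder for derivatives has the exact minimax order, including the logarithms. To our knowledge these results are new even for independent Gaussian errors.

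Several ideas are borrowed. Exact recovery with an unsquared distance goes back to Burger and Osher (2004) and Chan and Esedoḡlu (2005). Dual functions with quadratic peaks were used by Candès and Fernandez-Granda (2013). Our selection arguments follow Yatracos (1985) and Goldenshluger and Lepski (2011), and the counting of dyadic trees follows Donoho (1997) and Birgé and Massart (2001).

Write $k=m+1$. Let $\mathcal V$ consist of the functions whose $k$-th distributional derivative is a finite measure on $(0,1)$, and let $\|H^{(k)}\|_1$ denote its total variation. The minimum of $J_n$ over $\mathcal V$ exists by Helly's theorem, and by mollification it equals the infimum over smooth functions. We allow $\hat R_n\in\mathcal V$ to be any measurable choice with $J_n(\hat R_n)\le\min J_n+\delta$, where $\delta\ge0$. This includes the smooth approximate minimizers of Gajek and Kałuszka.

## 2. The main result

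A *spline* is a function $G\in C^{m-1}[0,1]$, given together with knots $0=x_0<\dots<x_K=1$, which is a polynomial of degree at most $m$ between consecutive knots. Let $\mathcal S$ be the set of all splines, and $\mathcal S(h)$ the set of those whose knot intervals all have length at least $h$. A statement about $R^{(i)}$ presupposes only that $R^{(i-1)}$ is absolutely continuous. Put
$$\rho_1=E|\bar\epsilon|,\qquad \rho_i=0\quad(i\ge2),\qquad v_\alpha=\Big(\frac1n\sum_lE|Y_l|^\alpha\Big)^{1/\alpha}.$$
Note that $\rho_1\le\sigma n^{-1/2}+\gamma$ and $v_2^2=\sigma^2+\|r\|_2^2$.

**THEOREM 2.1.** *Let $0<h\le1$, $\beta=h^k/(2\cdot4^kk!)$ and $1\le\alpha\le2$. For $G\in\mathcal S(h)$ put*
$$B_i=\|R^{(i)}-G^{(i)}\|_1+v_\alpha h^{1-i}(nh)^{1/\alpha-1}+\delta h^{-i}.$$
*Then, for every $n$ and every $G\in\mathcal S(h)$,*
$$E\|\hat R_n^{(i)}-R^{(i)}\|_1\le CB_i+\rho_i,\qquad 1\le i<m,\tag{2.1}$$
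$$E\|\hat R_n^{(m)}-R^{(m)}\|_1\le C\{B_m+(hB_m\|G^{(k)}\|_1)^{1/2}\}+\rho_m.\tag{2.2}$$

PROOF. We first fix notation which is used throughout. Let $\mathcal D_j$ be the partition of $(0,1]$ into dyadic intervals of length $2^{-j}$. For a dyadic interval $I$, let $I^*$ be the concentric open interval of twice the length, intersected with $(0,1)$. For the given $i$ and a finite family $\mathcal A$ of dyadic intervals, define the seminorm
$$d_{\mathcal A}(H)=\sum_{I\in\mathcal A}|I|^{-i}\inf_{\deg q<i}\int_{I^*}|H-q|,$$
where $q$ runs over polynomials. Put
$$F(t)=R(t)+\bar\epsilon t,\qquad W=R_n-F.$$
Thus $F$ is the conditional mean of $R_n$ given the errors, and $E\|F^{(i)}-R^{(i)}\|_1=\rho_i$.

Choose $j$ with $h/2<2^{-j}\le h$, and set
$$G_1(t)=G(t)+\bar\epsilon t,\qquad V=R_n-G_1=W+R-G,$$
$$b=d_{\mathcal D_j}(W)+\|R^{(i)}-G^{(i)}\|_1+\delta h^{-i}.$$
Lemma A.2 of the Appendix gives a smooth $U$ such that, with $Q=\|V-U\|_1+\beta\|U^{(k)}\|_1$,
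$$2Q+\delta\le Ch^ib,\qquad \|U^{(i)}\|_1\le Cb.\tag{2.3}$$
Comparing $\hat R_n$ with $G_1+U$, we get
$$J_n(\hat R_n)\le Q+\beta\|G^{(k)}\|_1+\delta.\tag{2.4}$$

The measure $G^{(k)}$ consists of atoms at $x_1,\dots,x_{K-1}$. Let $\zeta_p=\pm1$ be their signs, chosen arbitrarily for a zero atom. Define
$$w(x)=\sum_{p=1}^{K-1}\zeta_p\big(1-4(x-x_p)^2/h^2\big)_+^k,\qquad \theta(x)=\min\Big\{1,\ \min_{0<p<K}\frac{2|x-x_p|}h\Big\}.$$
The summands of $w$ have non-overlapping compact supports in $(0,1)$. Hence $w(x_p)=\zeta_p$ and $1-|w|\ge\theta^2$. The function $w^{(k-1)}$ is Lipschitz. By Rodrigues' formula, and because Legendre polynomials are bounded by one on $[-1,1]$,
$$\|w^{(k)}\|_\infty\le4^kk!\,h^{-k}=1/(2\beta).$$

Let $H=\hat R_n-G_1-U$, $\nu=H^{(k)}$ and $\mu=\hat R_n^{(k)}=G^{(k)}+U^{(k)}+\nu$. Integration by parts gives $|\int w\,d\nu|\le\|H\|_1/(2\beta)$. Since $1-|w|$ vanishes at the atoms of $G^{(k)}$,
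$$
\begin{aligned}
\|\mu\|_1&\ge\int w\,d\mu+\int(1-|w|)\,d|\mu|\\
&\ge\|G^{(k)}\|_1-\|U^{(k)}\|_1-\frac{\|H\|_1}{2\beta}+\int\theta^2\,d|\nu|.
\end{aligned}
$$
Also $\|R_n-\hat R_n\|_1\ge\|H\|_1-\|V-U\|_1$. When these two bounds are inserted in (2.4), the roughness of $G$ cancels and we obtain
$$\tfrac12\|H\|_1+\beta\int\theta^2\,d|\nu|\le2Q+\delta\le Ch^ib.\tag{2.5}$$

Divide $(0,1)$ into the intervals $(x_p-h/4,x_p+h/4)$, $0<p<K$, and further intervals with lengths in $[h/2,h]$. On the former apply Lemma A.1 with $y=z=x_p$. On the latter, where $\theta\ge1/2$, apply it with $\varphi=1$. Summing gives
$$h^i\|H^{(i)}\|_1\le C\Big\{\|H\|_1+\beta\int\theta^a\,d|\nu|\Big\},\tag{2.6}$$
with $a=2$ for $i<m$ and $a=1$ for $i=m$. Since $\hat R_n-F=H+U+G-R$, it follows from (2.3), (2.5) and (2.6) that
$$\|\hat R_n^{(i)}-F^{(i)}\|_1\le C_0b,\qquad i<m.\tag{2.7}$$

For $i=m$, inequality (2.4) gives $\beta\|\nu\|_1\le2\beta\|G^{(k)}\|_1+2Q+\delta$. By (2.5) and the Cauchy–Schwarz inequality,
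$$\beta\int\theta\,d|\nu|\le Ch^m\{b+(hb\|G^{(k)}\|_1)^{1/2}\}.$$
So (2.7) holds for $i=m$ with $C\{b+(hb\|G^{(k)}\|_1)^{1/2}\}$ on the right. Finally, $Eb\le CB_i$ by Lemma A.3(i), and Jensen's inequality completes the proof. □

We shall use the following Jackson inequality (DeVore and Lorentz (1993), Chapter 7). Every $f\in L_1$ lies within $L_1$-distance $C\omega_{a+1}(f,1/K)$ of a spline of degree $a\le m$ with simple knots $p/K$. Here $\omega_{a+1}$ is the $L_1$-modulus of smoothness of order $a+1$.

Apply this to $f=R^{(i)}$ with $a=m-i$ and $K=\lfloor1/h\rfloor$, and integrate $i$ times to obtain $G$. For $i=m$ use the cell averages of $f$, which do not increase its variation. This gives part (i) below, and the choice $G=R$ gives part (ii).

**COROLLARY 2.1.** *Let $\delta=0$.*

(i) *If $\|R^{(k)}\|_1\le S$, then for $1\le i\le m$*
$$E\|\hat R_n^{(i)}-R^{(i)}\|_1\le C\{Sh^{m+1-i}+v_2h^{1/2-i}n^{-1/2}\}+\rho_i.$$

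(ii) *If $R\in\mathcal S(h)$, then for $1\le i<m$*
$$E\|\hat R_n^{(i)}-R^{(i)}\|_1\le Cv_2h^{1/2-i}n^{-1/2}+\rho_i.$$

Part (i) contains (1.1). In part (ii) the parameter $\beta$ need not tend to zero, and it does not depend on the noise level.

*Remark 2.1.* Suppose that a ball of the Besov space $B^s_{p,q}$, centered at zero, contains $r=G'$ for a spline $G$ which is not a polynomial. Then $s\le m-1+1/p$. Hence the ball contains $\lambda^{m-1}\phi(\cdot/\lambda)$ for some smooth bump $\phi$ and all $\lambda\le1$. For $\lambda=n^{-1/(2m-1)}$ and independent Gaussian errors, the Kullback–Leibler divergence between this function and zero stays bounded. The minimax risk for $R^{(i)}$ over the ball is therefore at least of order $n^{-(m+1-i)/(2m-1)}$. For $2\le i<m$, Corollary 2.1(ii) is better by a power of $n$.

We now remove the separation of the knots. Let $\lambda_1\le\dots\le\lambda_K$ be the ordered lengths of the knot intervals of $G$, and define
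$$\Gamma_1(G)=\sum_{p=1}^K\lambda_p^{1/2},\qquad \Gamma_i(G)=\sum_{p=1}^K\lambda_p^{3/2-i}\Big[\log\Big(e+\frac1{p\lambda_p}\Big)\Big]^{1/2}\quad(i\ge2).$$
We also write $\Gamma_i(\lambda)$ for these quantities. They are at least one.

Fix $i\le m$. Assume that $\sigma<\infty$ and $|r|\le L$ with $L>0$ known, and put $\hat v^2=n^{-1}\sum_l(|Y_l|+2L)^2$. For $\mathcal A\subset\mathcal D_j$, let $M(\mathcal A)$ be the number of dyadic subintervals of $(0,1]$ which contain a member of $\mathcal A$. Define
$$s_{\mathcal A}^2=n^{-2}\sum_{I\in\mathcal A}\sum_lY_l^2\mathbf 1_{I^*}(T_l),$$
$$\pi(\mathcal A)=8\cdot2^{j(i-1)}(kM(\mathcal A))^{1/2}\{s_{\mathcal A}+\hat v\,(2^{1-j}\#\mathcal A/n)^{1/2}\}.$$
For a finite partition $\mathcal P$ of $(0,1]$ into dyadic intervals, put $\pi(\mathcal P)=\sum_j\pi(\mathcal P\cap\mathcal D_j)$. Call $\mathcal P$ *graded* if the lengths of adjacent cells differ by a factor of at most two. The localized $L_1$-distance is
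$$D(H)=\sup_{\mathcal P\ \mathrm{graded}}\{d_{\mathcal P}(H)-\pi(\mathcal P)\}_+ .$$

Call a dyadic interval $I$ *crowded* for $G$ if its closed concentric triple $3I$ contains at least two knots of $G$, the points $0$ and $1$ included. The maximal uncrowded intervals form a graded partition $\mathcal P_G$ (Lemma A.4). Let $\hat G$ minimize
$$J_n^*(G)=D(R_n-G)+\pi(\mathcal P_G),$$
within a factor of two, over splines with rational knots. The infimum is positive, since $\pi(\mathcal P)\ge\hat vn^{-1/2}$. A measurable choice is obtained by enumerating the splines with rational coefficients. Neither the smoothness of $r$ nor the law of the errors is used.

**THEOREM 2.2.** *For $1\le i\le m$ and every $n$,*
$$E\|\hat G^{(i)}-R^{(i)}\|_1\le C\inf_{G\in\mathcal S}\Big\{\|R^{(i)}-G^{(i)}\|_1+\frac{\sigma+L}{\sqrt n}\,\Gamma_i(G)\Big\}+\rho_i.$$

PROOF. Let $G$ have rational knots and put $G_1(t)=G(t)+\bar\epsilon t$. For every graded $\mathcal P$,
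$$d_{\mathcal P}(\hat G-G_1)\le D(R_n-\hat G)+D(R_n-G_1)+2\pi(\mathcal P).$$
Add these inequalities for $\mathcal P=\mathcal P_{\hat G}$ and $\mathcal P=\mathcal P_G$. By Lemma A.4(ii),
$$\|\hat G^{(i)}-G_1^{(i)}\|_1\le C\{J_n^*(\hat G)+J_n^*(G_1)\}\le3CJ_n^*(G_1).$$
Since $R_n-G_1=W+R-G$, Lemma A.2(i) gives
$$J_n^*(G_1)\le D(W)+C\|R^{(i)}-G^{(i)}\|_1+\pi(\mathcal P_G).$$
By Lemmas A.3(ii) and A.4(iii),
$$ED(W)+E\pi(\mathcal P_G)\le C(\sigma+L)n^{-1/2}\Gamma_i(G).$$
As $G_1-F=G-R$, the bound follows for this $G$. Moving the knots in the truncated power representation of $G$ changes $G^{(i)}\in L_1$ and $\Gamma_i(G)$ continuously. The bound therefore extends to all of $\mathcal S$. □

For $K$ equal intervals we have $\Gamma_i\le CK^{i-1/2}$, without a logarithm. So Theorem 2.2 attains (1.1) at the best $h\le1$, with $\rho_i$ in place of the covariance term. More generally, if $\omega_{k-i}(R^{(i)},t)=O(t^{s+1-i})$ for an unknown $s\in(i-1,m]$, the risk is $O(n^{-(s+1-i)/(2s+1)})+\rho_i$. Also $\Gamma_1\le K^{1/2}$ always, and $\Gamma_1$ stays bounded when the lengths decrease geometrically.

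For separated knots and $i<m$, the MPD estimator itself can be tuned from the data. Let $f_j=\hat R_n^{(i)}$ be computed with $\delta=0$ and $h=2^{-j}$, for $0\le j\le\lceil\log_2n\rceil$. With $C_0$ from (2.7), put
$$\tau_j=32\,\hat v\,2^{j(i-1/2)}(k/n)^{1/2},\qquad A_j=\max_{j'\ge j}\{\|f_{j'}-f_j\|_1-2C_0\tau_{j'}\}_+,$$
and let $\hat\jmath$ minimize $A_j+2C_0\tau_j$.

**COROLLARY 2.2.** *For $1\le i<m$,*
$$E\|f_{\hat\jmath}-R^{(i)}\|_1\le C\inf_{1/n\le h\le1}\ \inf_{G\in\mathcal S(h)}\{\|R^{(i)}-G^{(i)}\|_1+(\sigma+L)h^{1/2-i}n^{-1/2}\}+\rho_i.$$

PROOF. The numbers $b_j=\inf_{G\in\mathcal S(2^{-j})}\|R^{(i)}-G^{(i)}\|_1$ are nonincreasing, and $\pi(\mathcal D_j)\le\tau_j$. By (2.7),
$$\|f_j-F^{(i)}\|_1\le C_0\{b_j+\tau_j+D(W)\},$$
so that $A_j\le2C_0\{b_j+D(W)\}$. For every $j$,
$$\|f_{\hat\jmath}-f_j\|_1\le A_{\min(j,\hat\jmath)}+2C_0\tau_{\max(j,\hat\jmath)}\le2(A_j+2C_0\tau_j).$$
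Thus $\|f_{\hat\jmath}-F^{(i)}\|_1\le5C_0\{b_j+\tau_j+D(W)\}$. Take $h/2<2^{-j}\le h$ and apply Lemma A.3(ii). □

We turn to optimality. Let $\lambda_1\le\dots\le\lambda_K$ be positive numbers with sum one. Let $\mathcal G(\lambda)$ consist of the splines $R$, with $R(0)=0$ and $|R'|\le\sigma$, whose knot intervals can be arranged in $K$ possibly empty groups as follows: the $p$-th group has at most $m+2$ intervals, each of length at least $\lambda_p/(20m)$. Thus the class restricts the numbers and lengths of the intervals, up to constants, and leaves their positions free.

**THEOREM 2.3.** *Let the errors be independent $N(0,\sigma^2)$, $\sigma>0$, and let $\lambda_1\ge n^{-1}\log(en)$. Then for $1\le i\le m$*
$$\inf_{\tilde f}\sup_{R\in\mathcal G(\lambda)}E\|\tilde f-R^{(i)}\|_1\ge c\,\sigma n^{-1/2}\Gamma_i(\lambda),$$
*the infimum being over all estimators. For $i\ge2$, the estimator $\hat G^{(i)}$ with $L=\sigma$ has risk at most $C\sigma n^{-1/2}\Gamma_i(\lambda)$ on $\mathcal G(\lambda)$, for every $\lambda$ and every error law with average variance at most $\sigma^2$.*

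PROOF. The $u$-th shortest knot interval of $R\in\mathcal G(\lambda)$ has length at least $\lambda_{\lceil u/(m+2)\rceil}/(20m)$. For $i\ge2$ the terms of $\Gamma_i$ decrease in both the length and the index. Hence $\Gamma_i(R)\le C\Gamma_i(\lambda)$, and the upper bound follows from Theorem 2.2.

For the lower bound put $a_p=\lambda_1+\dots+\lambda_p$ and $q_p=\lceil4a_p^{-1/2}\rceil$. Starting from zero, lay out consecutive zones $Z_1,\dots,Z_K$, where $Z_p$ consists of $q_p$ slots of length $\lambda_p/20$. Their total length is at most $\frac14\sum_p\lambda_pa_p^{-1/2}\le\frac12$.

Let $\phi$ be the B-spline of degree $m-1$ with knots $0,1/m,\dots,1$ and maximum one. In each zone choose a slot, uniformly and independently. On the chosen slot of $Z_p$ let $r$ be a rescaled copy of $\phi$ of height
$$g_p=\sigma\{\log q_p/(2n\lambda_p)\}^{1/2},$$
and let $r=0$ elsewhere. Since $\log q_p\le\log(5\sqrt n)\le2\log(en)$, we have $g_p\le\sigma$.

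The $p$-th bump has $m$ knot intervals of length $\lambda_p/(20m)$. The gap following it is empty or has length at least $\lambda_p/20$. The same holds, with $p=1$, for the initial gap. Hence $R\in\mathcal G(\lambda)$.

Fix the slots outside $Z_p$. The $q_p\ge4$ remaining laws have pairwise Kullback–Leibler divergences at most $ng_p^2\lambda_p/(20\sigma^2)=(\log q_p)/40$. By Fano's inequality, any guess of the slot is wrong with average probability at least
$$1-\frac{(\log q_p)/40+\log2}{\log q_p}\ge\frac25 .$$
Take as the guess the alternative nearest to $\tilde f$ in $L_1(Z_p)$. When it is wrong, the loss on $Z_p$ is at least $g_p(\lambda_p/20)^{2-i}\|\phi^{(i-1)}\|_1$. Summing over the zones, the Bayes risk is at least
$$c\,\sigma n^{-1/2}\sum_p\lambda_p^{3/2-i}(\log q_p)^{1/2}.$$
Finally, $a_p\le\min(1,p\lambda_p)$ gives $q_p^2\ge e+1/(p\lambda_p)$. □

*Remark 2.2.* Let $n^{-1}\log(en)\le h\le1/(20m)$ and take $K=\lfloor1/(20mh)\rfloor$ equal lengths. Then $\mathcal G(\lambda)\subset\mathcal S(h)$ and $\Gamma_i(\lambda)\ge ch^{1/2-i}$. By Corollary 2.1(ii), under Gaussian errors a single MPD estimator is minimax, up to constants, over $\{R\in\mathcal S(h):|R'|\le\sigma\}$ for all $i<m$ at once.

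*Remark 2.3.* We have not decided whether the square root term in (2.2) is necessary for the MPD estimator. The estimator $\hat G$ avoids it, but $\hat G$ depends on $i$ and $L$, and we claim no efficient algorithm for it. Like (1.1), our bounds involve the size of $r$ as well as that of the errors.

## Appendix

**LEMMA A.1.** *Let $H\in\mathcal V$ and $\nu=H^{(k)}$. Let $\Omega\subset(0,1)$ be an open interval of length $\lambda$, and let $y,z\in\Omega$ be at distance at least $\lambda/12$ from its ends. Then*
$$\lambda^i\int_\Omega|H^{(i)}|\le C\Big\{\int_\Omega|H|+\lambda^k\int_\Omega\varphi\,d|\nu|\Big\}$$
*in each of the following cases:*

(i) *$i\le m$ and $\varphi(t)=\min(|t-y|,|t-z|)/\lambda$, and hence also $\varphi=1$;*

(ii) *$i<m$ and $\varphi(t)=(t-y)^2/\lambda^2$.*

PROOF. By scaling, take $\Omega=(0,1)$. Put $e_{a,t}(x)=\mathbf 1_{\{x>t\}}(x-t)^a/a!$. Then $H-\int_\Omega e_{m,t}\,d\nu(t)$ is a polynomial of degree at most $m$. Define
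$$g_{y,z}=\int_0^1e_{m-1,\,y+u(z-y)}\,du.$$
This equals $(e_{m,y}-e_{m,z})/(z-y)$ for $y\ne z$, and $e_{m-1,y}$ for $y=z$.

In case (i), replace $e_{m,t}$ by $e_{m,y}$ or $e_{m,z}$, according to which point is nearer to $t$. The $m$-th derivative of the error has $L_1$-norm $\varphi(t)$. In case (ii), take $z=y$ and replace $e_{m,t}$ by $e_{m,y}-(t-y)g_{y,y}$. The $(m-1)$-th derivative of the error has $L_1$-norm $\varphi(t)/2$. Both errors vanish near zero, so their lower derivatives obey the same bounds. Thus $H=H_1+H_2$, where
$$\|H_2^{(a)}\|_1\le\int\varphi\,d|\nu|,\qquad 0\le a\le i,$$
and $H_1$ is a linear combination of $1,x,\dots,x^m,e_{m,y},g_{y,z}$. The last function is not used in case (i) when $y=z$.

These $m+3$ functions are linearly independent, and they depend continuously in $L_1$ on $(y,z)\in[1/12,11/12]^2$. By compactness, the coefficients of $H_1$ are at most $C\|H_1\|_1$ in absolute value. The $i$-th derivatives of the functions used have $L_1$-norms at most $C$; in particular $\|g_{y,z}^{(m)}\|_1=1$ for $y\ne z$. Hence $\|H_1^{(i)}\|_1\le C(\|H\|_1+\|H_2\|_1)$, and the assertion follows. □

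**LEMMA A.2.** (i) *If $\mathcal P$ is graded and $H^{(i-1)}$ is absolutely continuous, then $d_{\mathcal P}(H)\le C\|H^{(i)}\|_1$.*

(ii) *For $V\in L_1$ and $\lambda=2^{-j}$ there is a smooth $U$ with*
$$\|V-U\|_1+\lambda^i\|U^{(i)}\|_1+\lambda^k\|U^{(k)}\|_1\le C\lambda^id_{\mathcal D_j}(V).$$

PROOF. (i) By Taylor's formula, the term of $I$ is at most $2^i\int_{I^*}|H^{(i)}|$. In a graded partition $I^*$ is covered by $I$ and its neighbours, so each point lies in at most three sets $I^*$.

(ii) Let $q_I$ be a best approximation to $V$ in $L_1(I^*)$ of degree less than $i$, and let $e_I$ be its error. Take a smooth partition of unity $(\phi_I)_{I\in\mathcal D_j}$ on $(0,1)$, with $\phi_I=0$ outside $I^*$ and $|\phi_I^{(a)}|\le C\lambda^{-a}$ for $a\le k$. Put $U=\sum_I\phi_Iq_I$.

On $I$ we have $U-q_I=\sum\phi_{I'}(q_{I'}-q_I)$, the sum being over the neighbours $I'$ of $I$. The interval $I^*\cap I'^*$ has length $\lambda$, and the $L_1$-norm of $q_{I'}-q_I$ on it is at most $e_I+e_{I'}$. Equivalence of norms on polynomials and Leibniz's rule give
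$$\lambda^a\int_I|(U-q_I)^{(a)}|\le C\sum_{I'}(e_I+e_{I'}),\qquad 0\le a\le k.$$
Now sum over $I$, using $q_I^{(a)}=0$ for $a\ge i$ and $\sum_Ie_I=\lambda^id_{\mathcal D_j}(V)$. □

**LEMMA A.3.** (i) *For $1\le\alpha\le2$,*
$$Ed_{\mathcal D_j}(W)\le8v_\alpha2^{j(i-1)}(2^j/n)^{1-1/\alpha}.$$

(ii) *If $|r|\le L$, then $E\hat v\le3(\sigma+L)$ and $ED(W)\le C(\sigma+L)n^{-1/2}$. Moreover, for $\mathcal A\subset\mathcal D_j$,*
$$E\pi(\mathcal A)\le C(\sigma+L)n^{-1/2}\,2^{j(i-3/2)}(\#\mathcal A\cdot M(\mathcal A))^{1/2}.$$

PROOF. Let $E_\epsilon$ denote expectation given the errors. Under it the pairs $(T_l,Y_l)$ are independent and $W$ is centered. Let $\eta_l$ be independent symmetric signs, and let $R_n^\eta$ be $R_n$ with $Y_l$ replaced by $\eta_lY_l$. Fix a nonempty $\mathcal A\subset\mathcal D_j$. Subtracting a constant on each $I^*$ gives $d_{\mathcal A}(R_n^\eta)\le2^{j(i-1)}X$, where
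$$X=2^j\sum_{I\in\mathcal A}\int_{I^*}\Big|\frac1n\sum_l\eta_lY_l\mathbf 1_{\{T_l\in I^*,\ T_l<x\}}\Big|\,dx.$$
Averaging over the signs only,
$$E_\eta X\le2\sum_{I\in\mathcal A}s_{\{I\}}\le2(\#\mathcal A)^{1/2}s_{\mathcal A}.\tag{A.1}$$
Note also that each point lies in at most two of the sets $I^*$, $I\in\mathcal D_j$.

(i) Conditional symmetrization and (A.1) give $Ed_{\mathcal D_j}(W)\le4\cdot2^{j(i-1)}\sum_IEs_{\{I\}}$. Furthermore,
$$Es_{\{I\}}\le n^{-1}\Big(\sum_lE|Y_l|^\alpha\mathbf 1_{I^*}(T_l)\Big)^{1/\alpha}.$$
Hölder's inequality for the sum over $I$ proves the assertion.

(ii) Put $\bar v^2=n^{-1}\sum_l(L+|\epsilon_l|)^2$. Then
$$\bar v\le\hat v\le3\bar v,\qquad E\bar v\le\sigma+L,\qquad E_\epsilon s_{\mathcal A}^2\le\bar v^2\,2^{1-j}\#\mathcal A/n.\tag{A.2}$$
This proves the bounds for $E\hat v$ and $E\pi(\mathcal A)$.

Write $s=s_{\mathcal A}$, $M=M(\mathcal A)$ and $\tau=8\cdot2^{j(i-1)}(kM)^{1/2}$. By (A.2), $\pi(\mathcal A)\ge\tau(s+E_\epsilon s)$. Let $\tilde R_n$ and $\tilde s$ be computed from an independent design and the same errors. The quantity $(s^2+\tilde s^2)^{1/2}$ lies between $(s+\tilde s)/\sqrt2$ and $s+\tilde s$. It is unchanged when an observation is exchanged with its copy. Jensen's inequality, followed by random exchanges, therefore gives
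$$
\begin{aligned}
E_\epsilon\{d_{\mathcal A}(W)-\pi(\mathcal A)\}_+&\le E_\epsilon\{d_{\mathcal A}(R_n-\tilde R_n)-\tau(s^2+\tilde s^2)^{1/2}\}_+\\
&\le2E_\epsilon\{d_{\mathcal A}(R_n^\eta)-\tau s/\sqrt2\}_+ .
\end{aligned}
$$

We use the inequality of McDiarmid (1989): a function of independent variables, which changes by at most $c_l$ when the $l$-th variable is changed, exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_lc_l^2)$. For $X$ as a function of the signs we may take $c_l=4n^{-1}|Y_l|\sum_{I\in\mathcal A}\mathbf 1_{I^*}(T_l)$. Then $\sum_lc_l^2\le32s^2$. Since $\#\mathcal A\le M$ and $4\sqrt{2k}-2\ge4\sqrt k$, inequality (A.1) yields
$$E_\eta\{X-4(2kM)^{1/2}s\}_+\le s\int_{4\sqrt{kM}}^\infty e^{-x^2/16}\,dx\le4se^{-kM}.$$
Using (A.2), $j<M$ and $i-1\le k-2$, we obtain
$$E\{d_{\mathcal A}(W)-\pi(\mathcal A)\}_+\le C(\sigma+L)n^{-1/2}\,2^{(k-2)M}e^{-kM}.$$

The family $\mathcal A$ is the set of leaves of the binary tree formed by the $M$ intervals containing its members. There are at most $4^M$ such trees, all levels $j$ included, since two bits per node record which children are present. Finally, $D(W)$ is at most the sum of $\{d_{\mathcal A}(W)-\pi(\mathcal A)\}_+$ over all $j$ and all nonempty $\mathcal A\subset\mathcal D_j$. Hence
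$$ED(W)\le C(\sigma+L)n^{-1/2}\sum_{M\ge1}(2/e)^{kM},$$
and the series converges. □

**LEMMA A.4.** *Let $G,\tilde G\in\mathcal S$ and $1\le i\le m$.*

(i) *$\mathcal P_G$ is a finite graded partition.*

(ii) *$\|G^{(i)}-\tilde G^{(i)}\|_1\le C\{d_{\mathcal P_G}(G-\tilde G)+d_{\mathcal P_{\tilde G}}(G-\tilde G)\}$.*

(iii) *With $N_j=\#(\mathcal P_G\cap\mathcal D_j)$ and $M_j=M(\mathcal P_G\cap\mathcal D_j)$,*
$$\sum_j2^{j(i-3/2)}(N_jM_j)^{1/2}\le C\Gamma_i(G).$$

PROOF. (i) The interval $(0,1]$ is crowded, every dyadic interval containing a crowded one is crowded, and sufficiently short intervals are not. So $\mathcal P_G$ is a finite partition. Suppose that adjacent cells satisfy $|I_1|\ge4|I_2|$. The parent $I$ of $I_2$ is crowded and adjacent to $I_1$, and $3I\subset3I_1$. Then $I_1$ is crowded, a contradiction.

(ii) A cell $I$ of the common refinement belongs to $\mathcal P_G$ or to $\mathcal P_{\tilde G}$, and it is uncrowded for both splines. It therefore suffices to show that
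$$|I|^i\int_I|H^{(i)}|\le C\int_{I^*}|H|\qquad\text{for }H=G-\tilde G-q,\quad\deg q<i.$$
If $I$ has an end at $0$ or $1$, then $3I$ contains no other knot. In that case $H$ is a polynomial on $I^*$ and the inequality is clear.

Otherwise, $I^*$ contains at most two knots of the two splines together. So one of the sets
$$\{x:(u-1)|I|/6<\operatorname{dist}(x,I)\le u|I|/6\},\qquad u=1,2,3,$$
is free of knots. For this $u$ take $\Omega=\{x:\operatorname{dist}(x,I)<u|I|/6\}$. Then $I\subset\Omega\subset I^*$, and the knots in $\Omega$ are at distance at least $|\Omega|/12$ from its ends. Apply Lemma A.1(i) with $\{y,z\}$ containing these knots. The integral with respect to $|\nu|$ vanishes, and the inequality follows.

(iii) Let $i\ge2$ and $K_j=\#\{p:\lambda_p\le6\cdot2^{-j}\}$. For a cell of length $2^{-j}$, the triple of its parent contains a whole knot interval. Each knot interval lies in the triples of at most three members of $\mathcal D_{j-1}$. Hence $N_j\le6K_j$. For $N_j>0$ we also have
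$$M_j\le\sum_{a=0}^j\min(2^a,N_j)\le CN_j\log(e+2^j/N_j).$$
The function $x\mapsto x[\log(e+2^j/x)]^{1/2}$ is increasing, and $2^j/K_j\le6/(p\lambda_p)$ for $p\le K_j$. Therefore
$$(N_jM_j)^{1/2}\le CK_j\Big[\log\Big(e+\frac{2^j}{K_j}\Big)\Big]^{1/2}\le C\sum_{p\le K_j}\Big[\log\Big(e+\frac1{p\lambda_p}\Big)\Big]^{1/2}.$$
For fixed $p$, the sum of $2^{j(i-3/2)}$ over $2^j\le6/\lambda_p$ is at most $C\lambda_p^{3/2-i}$. This proves the assertion for $i\ge2$.

Let $i=1$, and let $\mathcal T$ be the tree of dyadic intervals containing a cell of $\mathcal P_G$. Both $N_j$ and $M_j$ are at most the number of its nodes of length at least $2^{-j}$. Thus
$$\sum_j2^{-j/2}(N_jM_j)^{1/2}\le C\sum_{I\in\mathcal T}|I|^{1/2}\le C\sum_{I\in\mathcal P_G}|I|^{1/2}.$$
The last step uses the identity $\sum_{\mathcal T}|I|^{1/2}=1+\sqrt2\sum_{\mathcal T\setminus\mathcal P_G}|I|^{1/2}$. Every point of a cell $I$ is within $4|I|$ of a knot, because the parent of $I$ is crowded. Consequently
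$$\sum_{I\in\mathcal P_G}|I|^{1/2}\le2\int_0^1\big(\min_p|x-x_p|\big)^{-1/2}dx=4\sqrt2\,\Gamma_1(G).\qquad\square$$
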